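# The optimism of the Bayesian generalized fused lasso on a plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian generalized fused lasso estimates regression coefficients that are constant over groups of adjacent regions. For this method, the prior intensified information criterion (PIIC) corrects the in-sample predictive loss by the number of fused groups. Its derivation requires a nondegeneracy condition. That condition fails, for an open set of hyperparameters, when the true coefficients form a flat terrace inside a monotone trend. We ask what the correct bias is on such a plateau of $m$ regions. We first obtain the asymptotic bias without the condition, and then evaluate the contribution of the plateau. On a path it is $\log\log m+\mathrm O(1)$, whereas the expected number of groups is $\log m+\mathrm O(1)$. On a square lattice it is $\{1/2+\mathrm o(1)\}\log m\log\log m$, whereas the expected number of groups is at least of order $\log^2m$. The error can also have the opposite sign. Some planar plateaus have order $\log m$ groups and a bias of order $\sqrt{m\log m}$, which is the largest bias possible for that number of groups.

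## 1 Introduction

In spatial regression, the effect of an explanatory variable often stays constant over several neighboring regions and then changes abruptly. The generalized fused lasso (Hoefling 2010) describes this by penalizing the differences of adjacent coefficients. Its degrees of freedom are given by the expected number of fused groups (Tibshirani and Taylor 2011). If the penalty is read as a negative log prior, as Park and Casella (2008) did for the lasso, one also obtains a Bayesian predictive distribution. Comparing such distributions requires their optimism, that is, the amount by which the in-sample loss understates the predictive loss.

The widely applicable information criterion (WAIC; Watanabe 2010) estimates this amount when the prior is asymptotically negligible. Ninomiya (2021) introduced PIIC for log priors whose order is the sample size $n$. Kakikawa and Ninomiya (2025) adapted it to the generalized fused lasso and obtained the number of fused groups as the bias correction. Their argument replaces the posterior by a Laplace approximation at its mode. It relies on a nondegeneracy condition, their (C2), which they regard as holding for almost all hyperparameters.

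However, the fused lasso is degenerate in a common situation. When two successive jumps have the same sign, it produces spurious jumps between them (Rojas and Wahlberg 2014; Qian and Jia 2016). The reason is that the penalty takes the same value on all monotone profiles with given endpoints. On such a plateau the mode behaves like an isotonic regression, so its expected number of groups is the statistical dimension $\delta$ of an order cone. This quantity is well studied (Meyer and Woodroofe 2000; Amelunxen et al. 2014; Han et al. 2019). The posterior, in contrast, spreads over the whole cone, and to our knowledge its optimism $\beta$ has not been evaluated. In this paper we obtain the last column of the following table, together with the example in its last row.

| Plateau of $m$ regions | Expected number of groups $\delta$ | Optimism $\beta$ |
|---|---|---|
| Path | $\log m+\mathrm O(1)$ | $\log\log m+\mathrm O(1)$ |
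| Square lattice | $\gtrsim\log^2m$ | $\{1/2+\mathrm o(1)\}\log m\log\log m$ |
| Path with bypasses | $\asymp\log m$ | $\asymp\sqrt{m\log m}$ |

Several ingredients are known. Truncated normal limits of constrained posteriors were derived by Bochkina and Green (2014) and Brunel (2026), and our first theorem adapts their two-scale argument to an intensified prior. The order $\log\log m$ is familiar for the fluctuation of normal order statistics (see Berthet and Fort 2020). For the square, we use the Jacobi ensemble found by Marchal (2016) in random Young tableaux. The two main new steps are a dimension-free comparison that removes the data from $\beta$, and the evaluation of the total variance of a normal array conditioned to increase along its rows and columns.

Section 2 specifies the model, derives the asymptotic bias, and introduces plateaus. Section 3 evaluates their contribution, and Section 4 concludes. The longer proofs are in the appendices. Constants implied by $\lesssim$, $\asymp$ and $\mathrm O(\cdot)$ are absolute unless indicated otherwise.

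## 2 Model specification and asymptotic bias

### 2.1 Bayesian generalized fused lasso

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent and identically distributed, with
$$y_i=x_i^{\mathrm T}\xi^0+\varepsilon_i,\qquad \xi^0\in\mathbb R^p .$$
The error is independent of $x_i$ and normal with mean zero and known variance, which we set to one. Write $f(y,x\mid\xi)$ for the joint density. For a graph $(V,E)$ with $V=\{1,\dots,p\}$, the prior on a compact set $\Xi$ is proportional to $\exp\{-n\,\mathrm{pen}(\xi)\}$, where
$$\mathrm{pen}(\xi)=\lambda_1\sum_{j\in V}|\xi_j|+\lambda_2\sum_{(j,k)\in E}|\xi_j-\xi_k|.$$
The posterior mode $\hat\xi$ is the generalized fused lasso estimator. Let $\hat N$ be the number of maximal connected groups on which $\hat\xi$ is constant and nonzero. This is the penalty of PIIC for fixed $(\lambda_1,\lambda_2)$. We assume only the following condition.

**(C)** The vector $x_i$ has finite fourth moments, and $J=\mathrm E[x_ix_i^{\mathrm T}]$ is positive definite. The minimizer $\xi^*$ of $Q(\xi)=\frac12(\xi-\xi^0)^{\mathrm T}J(\xi-\xi^0)+\mathrm{pen}(\xi)$ lies in the interior of $\Xi$.

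Let $\hat f=\mathrm E_{\rm post}[f(\cdot,\cdot\mid\xi)]$ be the predictive density, and let $(\tilde y_i,\tilde x_i)$ be an independent copy of the sample. Following Kakikawa and Ninomiya (2025), we define the *asymptotic bias* as the expectation of the weak limit of
$$b_n=\sum_{i=1}^n\log\frac{\hat f(y_i,x_i)}{f(y_i,x_i\mid\xi^*)}-\sum_{i=1}^n\log\frac{\hat f(\tilde y_i,\tilde x_i)}{f(\tilde y_i,\tilde x_i\mid\xi^*)}.$$

### 2.2 Bias without nondegeneracy

Let $\mathcal C=\{u:Q'(\xi^*;u)=0\}$, where $Q'$ is the one-sided directional derivative. This is a polyhedral cone. The strict subgradient inequalities that Kakikawa and Ninomiya (2025) draw from (C2) force it to be a linear subspace.

For $s\in\mathbb R^p$, let $\nu_s$ be the distribution whose density on the span of $\mathcal C$ is proportional to
$$\exp(s^{\mathrm T}u-u^{\mathrm T}Ju/2)\,I(u\in\mathcal C).\tag{1}$$
Denote its mean and covariance matrix by $\mu(s)$ and $\Sigma(s)$. Let $K$ be the covariance matrix of the score $g_i=x_i(y_i-x_i^{\mathrm T}\xi^*)$, and let $S$ and $\tilde S$ be independent $\mathrm N(0,K)$ vectors.

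**Theorem 1.** Under (C), $b_n$ converges in distribution to $(S-\tilde S)^{\mathrm T}\mu(S)$, and the asymptotic bias is $\mathrm E[\mathrm{tr}\{K\Sigma(S)\}]$. Moreover, with $\ell_i=\log f(y_i,x_i\mid\xi)$ and $\bar\ell=\sum_i\ell_i/n$,
$$\sum_{i=1}^n\mathrm{Var}_{\rm post}(\ell_i-\bar\ell)\xrightarrow{\rm d}\mathrm{tr}\{K\Sigma(S)\}.\tag{2}$$

The proof is given in Appendix A. The left-hand side of (2) is a centered WAIC penalty, a variant of the modification that Iba and Yano (2022) proposed for strong priors. Thus this penalty remains valid in degenerate cases.

### 2.3 Plateaus

Consider a spatially varying coefficients model with one explanatory variable. Then $V$ is the set of regions, and $x_i=(x_{ij})_{j\in V}$ vanishes outside the region of the $i$-th sample. In particular, $J=\mathrm{diag}(J_j)$.

Suppose that the edges are directed, without directed cycles, so that $\xi^0_j\le\xi^0_k$ whenever $j\to k$. Call an edge *level* if equality holds. Let $\mathcal P$ be the directed graph formed by the level edges and their endpoints, and let $m$ be its number of vertices. Let $d_j$ be the in-degree minus the out-degree of $j$ in the whole graph. We call $\mathcal P$ a *plateau* if $d_j=0$ and $J_j$ is constant on $\mathcal P$.

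The simplest example is an intermediate step of an increasing staircase on a path. For a two-dimensional example, direct the lattice $\{0,\dots,L+1\}^2$ toward increasing coordinates. Put $\xi^0_{(j,k)}=j+k-L-1$ on its boundary and $\xi^0_{(j,k)}=0$ inside. With equal $J_j$, the inner $L\times L$ square is a plateau. More generally, every connected directed acyclic graph with at least one edge occurs as a plateau. It suffices to balance its degrees by attaching leaves with higher or lower coefficients, which preserves planarity.

To a plateau we associate the order cone
$$\mathcal C_{\mathcal P}=\{u\in\mathbb R^m:u_j\le u_k\text{ for every edge }j\to k\text{ of }\mathcal P\}.$$
From now on, except in Appendices A and B, the symbols $\nu_z$, $\mu(z)$ and $\Sigma(z)$ refer to (1) with $\mathcal C=\mathcal C_{\mathcal P}$ and $J=I_m$. Let $Z\sim\mathrm N(0,I_m)$, let $\Pi$ be the Euclidean projection onto $\mathcal C_{\mathcal P}$, and define
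$$\beta=\mathrm E[\mathrm{tr}\,\Sigma(Z)]=\mathrm E[Z^{\mathrm T}\mu(Z)],\qquad\delta=\mathrm E\|\Pi Z\|^2 .$$
The two expressions for $\beta$ agree by Gaussian integration by parts.

**Lemma 1.** Let $\mathcal P$ be a plateau, let $\lambda_1=0$, and let $\lambda_2>0$ be sufficiently small. Under (C), we have $\mathcal C=\mathcal C_{\mathcal P}\times\mathbb R^{p-m}$, and
$$\text{asymptotic bias}=\beta+(p-m)+\lambda_2^2\sum_{j\notin\mathcal P}\frac{d_j^2\,\mathrm{Var}(x_{ij}^2)}{J_j^3},\qquad\lim_{n\to\infty}\mathrm E[\hat N]=\delta+(p-m).$$

The proof is given in Appendix B. Thus PIIC charges $\delta$ for the plateau, while the correct charge is $\beta$. The term in $\lambda_2^2$ comes from the difference between $K$ and $J$ outside the plateau.

The choice $\lambda_1=0$ is the one used in the experiments of Kakikawa and Ninomiya (2025), but the degeneracy does not depend on it. If no component of $\xi^0$ vanishes, the lasso term is linear near $\xi^0$ and shifts each connected part of the plateau rigidly. The cone $\mathcal C$ is then the same for all small positive $(\lambda_1,\lambda_2)$, so nondegeneracy fails on an open set.

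## 3 Evaluation of the bias on a plateau

### 3.1 Removing the data

We first compare $\beta$ with the trace of $\Sigma_0=\Sigma(0)$. Let $X$ be a vector with distribution $\nu_z$, centered at its mean. The inequality of Brascamp and Lieb (1976) gives $\mathrm{Var}\,F(X)\le\mathrm E\|\nabla F(X)\|^2$. Hence $\Sigma(z)\preceq I_m$ and $\mathrm{Var}\|X\|^2\le4\,\mathrm{tr}\,\Sigma(z)$.

The derivatives of $\Sigma(z)$ are cumulants of $X$, and by log-concavity they are bounded in $z$. The heat equation therefore applies to $v(t)=\mathrm E[\mathrm{tr}\,\Sigma(\sqrt tZ)]$ and gives
$$v'(t)=\tfrac12\mathrm E[(\Delta\,\mathrm{tr}\,\Sigma)(\sqrt tZ)],\qquad\Delta\,\mathrm{tr}\,\Sigma=\mathrm{Var}\|X\|^2-2\,\mathrm{tr}\,\Sigma^2.\tag{3}$$
It follows that $-v\le v'\le2v$. Integrating over $[0,1]$ proves the first assertion below.

**Theorem 2.** For every plateau,
$$e^{-1}\,\mathrm{tr}\,\Sigma_0\le\beta\le e^2\,\mathrm{tr}\,\Sigma_0.\tag{4}$$
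Moreover, let $U\sim\nu_0$, and let $\sigma_j^2$ and $\mathrm{med}(U_j)$ be the variance and median of $U_j$. Then
$$|\beta-\mathrm{tr}\,\Sigma_0|\lesssim\mathrm{tr}\,\Sigma_0^2\lesssim\sum_{j=1}^m\frac{\sigma_j^2}{1+\mathrm{med}(U_j)^2}.\tag{5}$$

The proof of (5), in Appendix C, uses a recent inequality of Letwin (2026). Only the sharp constants below depend on it, since (4) suffices for the orders of magnitude.

### 3.2 Paths and squares

Up to null sets, $\mathcal C_{\mathcal P}$ is a union of regions on which the coordinates are totally ordered. Hence $U$ consists of the order statistics of $m$ standard normal variables, arranged according to an independent, uniformly random ordering compatible with $\mathcal P$. A path admits only one ordering. For a square, the orderings are the standard Young tableaux.

**Theorem 3.** As $m\to\infty$, the following hold.

(i) If $\mathcal P$ is a directed path with $m$ vertices, then
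$$\beta=\log\log m+\mathrm O(1).$$

(ii) If $\mathcal P$ is the $L\times L$ square of Section 2.3 and $m=L^2$, then
$$\beta=\{1/2+\mathrm o(1)\}\log m\log\log m.$$

The proofs are given in Appendices D and E. For comparison, $\delta=\sum_{j=1}^m1/j$ for the path (Amelunxen et al. 2014), and $\delta\gtrsim\log^2m$ for the square (Han et al. 2019, Proposition 2 of the arXiv version). In both cases $\beta/\delta\to0$, so the number of groups overstates the optimism by an unbounded factor.

### 3.3 The range over all plateaus

Since $\mathcal C_{\mathcal P}$ is a cone, $\int_{\mathcal C_{\mathcal P}}\exp(tz^{\mathrm T}u-t^2\|u\|^2/2)\,\mathrm du$ is proportional to $t^{-m}$. Differentiation at $t=1$ gives $\|\mu(z)\|^2+\mathrm{tr}\,\Sigma(z)-z^{\mathrm T}\mu(z)=m$. Taking expectations, we recover the known identity (cf. Hartigan 2004)
$$\mathrm E\|\mu(Z)\|^2=m.\tag{6}$$
Thus a small optimism does not mean a small error. In the limit, the posterior mean has the same quadratic risk on the plateau as unpenalized least squares.

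Because $\mu(z)\in\mathcal C_{\mathcal P}$, we have $z^{\mathrm T}\mu(z)\le\|\Pi z\|\,\|\mu(z)\|$. With (6), this gives $\beta\le\sqrt{m\delta}$. For a lower bound, write $\mathrm{tr}\,\Sigma_0=\frac12\mathrm E\|U-U'\|^2$ with an independent copy $U'$. Sorting both vectors cannot increase their distance, so the path minimizes $\mathrm{tr}\,\Sigma_0$. By (4) and Theorem 3(i), $\beta\gtrsim\log\log m$.

To attain the upper bound, take a path $1\to\dots\to3r$. Add $k=\lfloor\sqrt{r\log r}\rfloor$ bypass vertices $j$, each with edges $r\to j\to2r+1$. This graph is planar and has $m=3r+k$ vertices. Here $U_r$ and $U_{2r+1}$ are the $r$-th smallest and $r$-th largest coordinates of $U$. They converge in probability to $\mp\Phi^{-1}(2/3)$, where $\Phi$ is the standard normal distribution function. Given the other coordinates, a bypass coordinate is standard normal truncated to $[U_r,U_{2r+1}]$. Its variance is therefore bounded away from zero, and (4) gives $\beta\gtrsim k$.

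On the other hand, $\|\Pi Z\|=\max\{Z^{\mathrm T}u:u\in\mathcal C_{\mathcal P},\|u\|\le1\}$. Every such $u$ has $u_r\ge-r^{-1/2}$ and $u_{2r+1}\le r^{-1/2}$, so its bypass coordinates are at most $r^{-1/2}$ in absolute value. Treating the path and the bypasses separately, we obtain
$$\sqrt\delta\le\Big(\sum_{j=1}^{3r}\frac1j\Big)^{1/2}+\frac k{\sqrt r}\lesssim\sqrt{\log m}.$$
The inequality $\beta\le\sqrt{m\delta}$ supplies the reverse bounds for both $\beta$ and $\delta$. We have proved the following theorem.

**Theorem 4.** Every plateau with $m\ge3$ satisfies
$$\log\log m\lesssim\beta\le\sqrt{m\delta}.$$
Both bounds are attained up to constants by planar plateaus. In particular, for the path with bypasses, $\delta\asymp\log m$ and $\beta\asymp\sqrt{m\log m}$.

## 4 Conclusion

We asked whether the number of fused groups measures the optimism of the Bayesian generalized fused lasso on a plateau. It does not. It is too large by an unbounded factor on paths and squares, and it can be too small by a factor of order $\sqrt{m/\log m}$ on planar graphs. The centered posterior variance in (2) has the correct limit in all these cases.

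Our evaluations let $n\to\infty$ before $m\to\infty$. They concern fixed hyperparameters and one explanatory variable with equal information across the plateau. We have not examined finite samples numerically. Plateaus that grow with $n$, and lattices of dimension three or more, remain to be studied.

## Appendix A Proof of Theorem 1

Put $\bar g=\mathrm E[g_i]$, $S_n=\sum_i(g_i-\bar g)/\sqrt n$ and $J_n=\sum_ix_ix_i^{\mathrm T}/n$. On $\sqrt n(\Xi-\xi^*)$, the posterior density of $u=\sqrt n(\xi-\xi^*)$ is proportional to
$$\exp\{S_n^{\mathrm T}u-u^{\mathrm T}J_nu/2-nD(u/\sqrt n)\},\qquad D(v)=\mathrm{pen}(\xi^*+v)-\mathrm{pen}(\xi^*)-\bar g^{\mathrm T}v.$$
The function $D$ is convex and polyhedral. Its directional derivative at zero is $\phi=Q'(\xi^*;\cdot)\ge0$, and $D\ge\phi$ with equality near zero. Write $\phi(u)=\max_la_l^{\mathrm T}u$ with finitely many $a_l$. Then $\mathcal C=\{u:a_l^{\mathrm T}u\le0\text{ for all }l\}$. The error bound of Hoffman (1952) gives $\phi(u)\ge\gamma\,\mathrm{dist}(u,\mathcal C)$ for some $\gamma>0$.

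Let $H$ be the span of $\mathcal C$, and write $u=u_1+u_2/\sqrt n$ with $u_1\in H$ and $u_2\in H^\perp$. Then
$$nD(u/\sqrt n)\ge\phi(\sqrt nu_1+u_2)\ge\gamma\|u_2\|.$$
For fixed $(u_1,u_2)$, the first inequality is eventually an equality. If $u_1\notin\mathcal C$, the middle term diverges. If $u_1$ is in the relative interior of $\mathcal C$, then $a_l^{\mathrm T}u_1<0$ unless $a_l\perp H$. In that case the middle term tends to $\max_{a_l\perp H}a_l^{\mathrm T}u_2$, which does not depend on $u_1$.

Take a deterministic sequence $(S_n,J_n)\to(s,J)$. The unnormalized density of $(u_1,u_2)$, even after multiplication by $e^{2\|u\|}$, is eventually dominated by a multiple of $\exp(-\gamma'\|u_1\|^2-\gamma\|u_2\|)$ for some $\gamma'>0$. By dominated convergence, the mean $\mu_n$ and covariance $\Sigma_n$ of $u$ tend to $\mu(s)$ and $\Sigma(s)$, and $\mathrm E_{\rm post}e^{2\|u\|}$ also converges. For the actual data, the extended continuous mapping theorem gives
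$$(S_n,\mu_n,\Sigma_n)\xrightarrow{\rm d}(S,\mu(S),\Sigma(S)),\qquad\mathrm E_{\rm post}e^{2\|u\|}=\mathrm O_{\rm P}(1).$$

The log-likelihood ratio of the $i$-th sample is $r_i=g_i^{\mathrm T}u/\sqrt n-(x_i^{\mathrm T}u)^2/(2n)$. Put $\eta_i=(\|g_i\|+\|x_i\|)/\sqrt n$. By (C), $\max_i\eta_i=\mathrm o_{\rm P}(1)$ and $\sum_i\eta_i^2=\mathrm O_{\rm P}(1)$. When $\eta_i\le1$, we have $r_i\le\|u\|$ and $|r_i|\le\eta_i(\|u\|+\|u\|^2)$. A Taylor expansion therefore gives, uniformly in $i$,
$$\log\mathrm E_{\rm post}e^{r_i}=\mathrm E_{\rm post}r_i+\frac{g_i^{\mathrm T}\Sigma_ng_i}{2n}+\eta_i^3\,\mathrm O_{\rm P}(1).$$
The same expansion holds for the independent copy. After summation and subtraction, the quadratic terms cancel up to $\mathrm o_{\rm P}(1)$ by the law of large numbers. Hence $b_n=(S_n-\tilde S_n)^{\mathrm T}\mu_n+\mathrm o_{\rm P}(1)$, where $\tilde S_n$ is computed from the copy. This gives the weak limit.

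The Jacobian of $\mu(s)$ is $\Sigma(s)\preceq J^{-1}$, so Gaussian integration by parts gives the stated expectation. Finally, the same bounds show that the left-hand side of (2) is $\mathrm{tr}(K_n\Sigma_n)+\mathrm o_{\rm P}(1)$, where $K_n$ is the sample covariance matrix of the $g_i$. ∎

## Appendix B Proof of Lemma 1

We use the identity
$$\sum_{j\to k}|\xi_k-\xi_j|=d^{\mathrm T}\xi+2\sum_{j\to k}(\xi_j-\xi_k)_+.\tag{7}$$
The vector $\xi^\dagger=\xi^0-\lambda_2J^{-1}d$ equals $\xi^0$ on $\mathcal P$. For small $\lambda_2$, it is strictly increasing along every edge that is not level. By (7), up to a constant,
$$Q(\xi)=\tfrac12(\xi-\xi^\dagger)^{\mathrm T}J(\xi-\xi^\dagger)+2\lambda_2\sum_{j\to k}(\xi_j-\xi_k)_+ .$$
Hence $\xi^*=\xi^\dagger$ and $\mathcal C=\mathcal C_{\mathcal P}\times\mathbb R^{p-m}$.

The distribution (1) now factors into the plateau and the remaining coordinates. The score has components $g_{ij}=x_{ij}\varepsilon_i+\lambda_2d_jx_{ij}^2/J_j$. Thus the plateau blocks of $K$ and $J$ are both $J_0I_m$, where $J_0$ is the common value of $J_j$. By rescaling, this block contributes $\beta$ to the bias. Each other coordinate contributes $K_{jj}/J_j=1+\lambda_2^2d_j^2\mathrm{Var}(x_{ij}^2)/J_j^3$.

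For the number of groups, let $\bar\xi$ be the least squares estimator, and write $J_n=\mathrm{diag}(J_{n,j})$. Outside $\mathcal P$, set $\check\xi_j=\bar\xi_j-\lambda_2d_j/J_{n,j}$. On $\mathcal P$, let $\check\xi$ be the projection of $\bar\xi$ onto $\mathcal C_{\mathcal P}$ with weights $J_{n,j}$. Then $\check\xi\to\xi^*$ in probability.

The weighted residual on $\mathcal P$ is $\mathrm o_{\rm P}(1)$. It is a nonnegative combination of the vectors $e_j-e_k$ over level edges $j\to k$ with $\check\xi_j=\check\xi_k$. By Carathéodory's theorem, these vectors can be chosen linearly independent, so the coefficients are $\mathrm o_{\rm P}(1)$. Once they are at most $2\lambda_2$, (7) shows that $\check\xi$ satisfies the optimality conditions. Therefore, with probability tending to one, $\hat\xi=\check\xi$, and its components are nonzero. On this event, $\hat N-(p-m)$ is the dimension of the face of $\mathcal C_{\mathcal P}$ whose relative interior contains the projection.

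This face is unchanged if we replace $\bar\xi$ by $\sqrt{nJ_0}(\bar\xi-\xi^0)$, whose plateau block converges in distribution to $Z$. Almost every $z$ is the sum of a relative interior point of a face and a relative interior point of its normal cone. At such $z$, the face is stable under small changes of $z$ and of the weights. The face dimension, which is bounded, thus converges in distribution to that of $\Pi Z$. The latter has mean $\delta$ (Amelunxen et al. 2014). ∎

## Appendix C Proof of Theorem 2

It remains to prove (5). Theorem 1.2 of Letwin (2026) states that, if $W$ is log-concave with mean zero and identity covariance, then
$$\mathrm{Var}(W^{\mathrm T}MW)\le8\,\mathrm{tr}\,M^2\quad\text{for every symmetric matrix }M.\tag{8}$$
As noted there, taking $M=\mathrm E[W_kWW^{\mathrm T}]$ and using the Cauchy–Schwarz inequality gives $\sum_{i,j}(\mathrm E[W_iW_jW_k])^2\le8$ for each $k$.

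Apply this to $W=\Sigma^{-1/2}X$, in coordinates where $\Sigma=\Sigma(z)$ is diagonal with entries $\alpha_i\le1$. Since $\alpha_i\alpha_j\alpha_k\le(\alpha_i^3+\alpha_j^3+\alpha_k^3)/3$, we get $\sum_{i,j,k}(\mathrm E[X_iX_jX_k])^2\le8\,\mathrm{tr}\,\Sigma^3$. By (8), both $\|X\|^2$ and $X^{\mathrm T}\Sigma X$ have variance at most $8\,\mathrm{tr}\,\Sigma^2$. Consequently,
$$\tfrac12\Delta\,\mathrm{tr}\,\Sigma^2=\sum_{i,j,k}(\mathrm E[X_iX_jX_k])^2+\mathrm{Cov}(X^{\mathrm T}\Sigma X,\|X\|^2)-2\,\mathrm{tr}\,\Sigma^3\le16\,\mathrm{tr}\,\Sigma^2 .$$
Thus $h(t)=\mathrm E[\mathrm{tr}\,\Sigma(\sqrt tZ)^2]$ satisfies $h(t)\le e^{16t}h(0)$. By (3), $|v'|\le3h$, which proves the first inequality in (5).

For the second, define on $(-1,1)$
$$q(y)=\Phi^{-1}\Big(\frac{1+y}2\Big),\qquad G(y)=(1-y^2)q'(y).$$
The usual estimates of Mills' ratio give
$$G^2\asymp\frac1{1+q^2}\asymp\frac1{\log\{e/(1-y^2)\}},\qquad G^2\sim\frac2{\log\{1/(1-y^2)\}}\quad(|y|\to1).\tag{9}$$
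Write $U_j=q(Y_j)$ and $Y_j=-\cos\vartheta_j$. These maps preserve order, so $\vartheta$ has density proportional to $\prod_j\sin\vartheta_j$ on the convex set $\mathcal C_{\mathcal P}\cap(0,\pi)^m$. The Hessian of its negative log density is $\mathrm{diag}(\sin^{-2}\vartheta_j)$. Applying the Brascamp–Lieb inequality in these coordinates to linear functions of $U$, we obtain
$$\Sigma_0\preceq\mathrm{diag}(\mathrm E[G(Y_j)^2]),\qquad\text{and hence}\qquad\mathrm{tr}\,\Sigma_0^2\le\sum_j\sigma_j^2\,\mathrm E[G(Y_j)^2].$$
Let $t=\mathrm{med}(U_j)$. We have $1+t^2\le2(1+U_j^2)\{1+(U_j-t)^2\}$ and $\mathrm E(U_j-t)^2\le2\sigma_j^2\le2$. With (9), this gives $\mathrm E[G(Y_j)^2]\lesssim1/(1+t^2)$. ∎

## Appendix D Proof of Theorem 3(i)

Here $U_i$ is the $i$-th normal order statistic. By symmetry, and since $\sigma_i\le1$, it suffices to consider $i\le m/2$. Put $\ell=\log(m/i)$.

By Rényi's representation, $T=-\log\Phi(U_i)$ is distributed as $\sum_{j=i}^mE_j/j$, with independent standard exponential variables $E_j$. Hence
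$$\mathrm E[T]=\ell+\mathrm O(i^{-1}),\qquad\mathrm{Var}\,T=i^{-1}\{1+\mathrm O(i^{-1}+e^{-\ell})\}.$$
Since $T$ is log-concave, $\mathrm E|T-\ell|^8\lesssim i^{-4}$. Thus $|T-\ell|\le\sqrt\ell/2$ except with probability $\mathrm O((i\ell)^{-4})$. This window lies in $[1/4,\infty)$, and on it Mills' ratio gives
$$\Big\{\frac{\mathrm d}{\mathrm dt}\Phi^{-1}(e^{-t})\Big\}^2=\frac{1+\mathrm O(\ell^{-1/2})}{2\ell}.$$

Write each of $\sigma_i^2$ and $\mathrm{Var}\,T$ as half the mean squared difference of two independent copies. Apply the mean value theorem when both copies of $T$ lie in the window. The differences have bounded fourth moments by log-concavity, so the complementary event contributes $\mathrm O((i\ell)^{-2})$. Therefore
$$\sigma_i^2=\frac{1+\mathrm O(\ell^{-1/2}+i^{-1})}{2i\ell}.$$
Now $\sum_{i\le m/2}(i\ell)^{-1}=\log\log m+\mathrm O(1)$, while the sums of $i^{-1}\ell^{-3/2}$ and $i^{-2}\ell^{-1}$ are bounded. Adding the two halves gives $\mathrm{tr}\,\Sigma_0=\log\log m+\mathrm O(1)$.

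Finally, the median of $T$ is $\ell+\mathrm O(1)$, so $1+\mathrm{med}(U_i)^2\gtrsim\ell$. The right-hand side of (5) is then $\lesssim1+\sum_{i\le m/2}i^{-1}\ell^{-2}=\mathrm O(1)$. ∎

## Appendix E Proof of Theorem 3(ii)

We sum the variances along diagonals. Fix the diagonal at offset $a\in\{0,\dots,L-1\}$. It has $k=L-a$ entries, which we write as $U_i=q(Y_i)$ with $Y_1<\dots<Y_k$. Put $v_a=\sum_{i=1}^k\sigma_i^2$. By symmetry, $\mathrm{tr}\,\Sigma_0=v_0+2\sum_{a\ge1}v_a$.

The whole array $(q^{-1}(U_j))$ is uniform on $\mathcal C_{\mathcal P}\cap(-1,1)^m$. By Theorem 3 of Marchal (2016), the density of the diagonal is proportional to
$$\prod_{i<j}(y_j-y_i)^2\prod_i(1-y_i^2)^a.\tag{10}$$
Thus the $Y_i$ form a determinantal process with projection kernel
$$\mathcal K(y,t)=\sum_{l=a}^{L-1}(l+\tfrac12)\bar P_l(y)\bar P_l(t),\qquad\bar P_l=\Big\{\frac{(l-a)!}{(l+a)!}\Big\}^{1/2}P_l^a,$$
where $P_l^a$ is the associated Legendre function. Let $\rho(y)=\mathcal K(y,y)$ be the intensity, and let $N(y)=\#\{i:Y_i\le y\}$. Define
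$$c=\frac aL,\quad b=\sqrt{1-c^2},\quad w=\sqrt{b^2-y^2},\quad\bar\rho=\frac{Lw}{\pi(1-y^2)},\quad\epsilon=\frac{b(1-y^2)}{2Lw^3},$$
the last three for $|y|<b$. We have $k\le Lb^2\le2k$ and $\int_{-b}^b\bar\rho=k$. The function $\epsilon$ increases to infinity on $[0,b)$.

Most of the variance comes from diagonals with $c\to0$. We therefore need estimates that are uniform in $a$.

### E.1 The intensity

Put $A=\bar P_L+\bar P_{L-1}$ and $B=\bar P_L-\bar P_{L-1}$. The Christoffel–Darboux formula and the derivative relations for Legendre functions read
$$(y-t)\mathcal K(y,t)=\frac{Lb}4\{B(y)A(t)-A(y)B(t)\},\tag{11}$$
$$(1-y^2)A'=-L(b+y)B,\qquad(1-y^2)B'=L(b-y)A.\tag{12}$$
Let $R=\{(b-y)A^2+(b+y)B^2\}/2$. Then $R'=(B^2-A^2)/2$, and on $(-1,1)$,
$$\rho=\frac{L^2bR}{2(1-y^2)},\qquad yR+(b^2-y^2)R'=-\frac{b(1-y^2)}{2L}(AB)'.\tag{13}$$

**Lemma 2.** Let $k$ exceed a sufficiently large absolute constant. Define $y_0>0$ by $\epsilon(y_0)=1/2$, and put $I_0=[-y_0,y_0]$. Then
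$$\rho=\kappa\bar\rho\,e^{\mathrm O(\epsilon)}\ \text{ on }I_0,\qquad\int_{I_0^c}\rho=\mathrm O(1).$$
Here $\kappa$ does not depend on $y$, and $\kappa\to1$ as $k\to\infty$, uniformly in $L$.

*Proof.* Using $w^2\le b^2(1-y^2)$, we find for $|t|<1$ that
$$\epsilon(bt)\le\frac1{2k(1-t^2)^{3/2}},\qquad\frac bk\,\bar\rho(bt)\le\frac2{\pi\sqrt{1-t^2}}.\tag{14}$$
In particular, $y_0$ exists and $y_0/b\to1$.

Consider the Sonin-type function $F=R/w+\epsilon AB$. By (13), $F'=\epsilon'AB$. Since $|AB|\le R/w$, on $[0,y_0]$ we have $F=(R/w)e^{\mathrm O(\epsilon)}$ and $|F'|\le2\epsilon'F$. Hence $R/w=F(0)e^{\mathrm O(\epsilon)}$. As $\rho$ is even, this is the first assertion with $\kappa=\pi LbF(0)/2$.

Next, $\zeta=(b^2-y^2)/(1-y^2)$ is nonincreasing on $[0,1)$, and $R\ge0$. So (13) implies
$$\frac{yR}{1-y^2}\le-\Big(\zeta R+\frac b{2L}AB\Big)'.$$
Both $AB$ and $\zeta R=2(b^2-y^2)\rho/(L^2b)$ vanish at $y=1$, because either $a=0$ or all $\bar P_l(1)=0$. Integration over $[y_0,1]$ gives
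$$\frac{2y_0}{L^2b}\int_{y_0}^1\rho\le\frac b{2L}\Big\{\frac1{\epsilon(y_0)}+1\Big\}\frac{R(y_0)}{w(y_0)}.$$
Thus $\int_{I_0^c}\rho=\mathrm O(\kappa)$. Since $\int\rho=k$,
$$1=\kappa\Big\{\frac1k\int_{I_0}\bar\rho\,e^{\mathrm O(\epsilon)}+\mathrm O(k^{-1})\Big\}.$$
By (14) and dominated convergence, the expression in braces tends to one. ∎

### E.2 The variance of the count

**Lemma 3.** Uniformly in $a$ and $y$, we have $\mathrm{Var}\,N(y)\lesssim\log L$. Along any sequence with $L\to\infty$, $|y|<b$ and $w(y)=L^{-\mathrm o(1)}$,
$$\mathrm{Var}\,N(y)\sim\frac{\log L}{2\pi^2}.$$

*Proof.* Because $\mathcal K$ is a projection kernel, $\mathrm{Var}\,N(y)=\iint_{t_1<y<t_2}\mathcal K(t_1,t_2)^2$.

We first show that each strip $y+h<t_2<y+2h$ contributes at most $8$. The argument uses low displacement rank (cf. Beckermann and Townsend 2017). Let $T$ be the block of $\mathcal K$ for this strip, so that $\|T\|\le1$. Let $M_1$ and $M_2$ be multiplication by $t-y-3h/2$ on the ranges of $t_1$ and $t_2$. Then $\|M_1^{-1}\|\,\|M_2\|\le1/3$. By (11), $T-M_1^{-1}TM_2$ has rank at most two, and its operator norm is at most $4/3$. In Hilbert–Schmidt norm, therefore,
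$$\|T\|_{\rm HS}\le\tfrac13\|T\|_{\rm HS}+\tfrac43\sqrt2,$$
which gives $\|T\|_{\rm HS}^2\le8$. The same holds for strips in $t_1$.

The strip $y<t_2<y+h$ contributes at most $\int_y^{y+h}\rho$. The intensities of all diagonals add up to $L^2/2$, since the unordered entries are $L^2$ independent uniform variables. Taking $h=L^{-2}$ and summing over dyadic strips proves the first assertion.

For the second, let $h=w(y)^2/\log L$. On $[y-h,y+h]$, the functions $b\pm t$ and $1-t^2$ are constant up to factors $1+\mathrm o(1)$, and $\epsilon\to0$. Define a continuous phase $\chi$ by
$$\sqrt{b-t}\,A=\sqrt{2R}\cos\chi,\qquad\sqrt{b+t}\,B=\sqrt{2R}\sin\chi .$$
By (12), $\chi'=\pi\bar\rho\,(1+\epsilon\sin2\chi)\sim\pi\bar\rho(y)$. Lemma 2 gives $LbR/(2w)\to1/\pi$. Hence (11) becomes, uniformly on this interval,
$$\pi(t_2-t_1)\mathcal K(t_1,t_2)=\sin\{\chi(t_2)-\chi(t_1)\}+\mathrm o(1).$$

Integrate $\mathcal K^2$ over $y-h<t_1<y$ and $y+1/\bar\rho(y)<t_2<y+h$. With the variables $\alpha_j=|\chi(t_j)-\chi(y)|$, the integral is
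$$\frac{1+\mathrm o(1)}{\pi^2}\iint\frac{\sin^2(\alpha_1+\alpha_2)+\mathrm o(1)}{(\alpha_1+\alpha_2)^2}\,\mathrm d\alpha_1\mathrm d\alpha_2\sim\frac{\log\{h\bar\rho(y)\}}{2\pi^2}\sim\frac{\log L}{2\pi^2}.$$
The omitted strip next to $y$ contributes $\mathrm O(1)$. The remaining region is covered by $\mathrm O(\log(2/h))=\mathrm o(\log L)$ dyadic strips. ∎

### E.3 The variance along a diagonal

**Lemma 4.** For large $L$,
$$v_0\lesssim\log L,\qquad v_a\lesssim\frac{\log L}{a\log(eL/a)}\quad(1\le a<L).$$
Along any sequence with $c\to0$ and $c=L^{-\mathrm o(1)}$,
$$v_a\sim\frac{\log L}{2a\log(L/a)}.$$

*Proof.* We proceed in four steps.

**(i) A bound for single entries.** By (10), the density of $(U_1,\dots,U_k)$ is proportional to
$$\prod_{i<j}\{\Phi(u_j)-\Phi(u_i)\}^2\prod_i\{\Phi(u_i)\Phi(-u_i)\}^ae^{-u_i^2/2}.$$
The first product is log-concave on $u_1<\dots<u_k$ by Prékopa's theorem. The second derivative of $-\log\{\Phi(u)\Phi(-u)\}$ is bounded below by a positive constant. The Brascamp–Lieb inequality gives
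$$\sigma_i^2\lesssim1/(1+a).\tag{15}$$
This proves the upper bound when $k\le\log L$, so assume $k>\log L$.

Let $\tau_i$ be the median of $Y_i$. If $\tau_i\notin I_0$, then $\mathrm P(Y_i\notin I_0)\ge1/2$. By Lemma 2 there are $\mathrm O(1)$ such indices. By (15), they contribute $\mathrm O(1/(1+a))$ to $v_a$.

**(ii) A bound for intervals.** Choose $s\asymp\sqrt{\log L}$ such that $\mathrm{Var}\,N(y)\le s^2$ for all $y$. Since $\mathrm P(N(\tau_i)\ge i)=1/2$, the integer $i$ is a median of $N(\tau_i)$. Hence $|\mathrm E[N(\tau_i)]-i|\le s$, and for every interval $I$,
$$\#\{i:\tau_i\in I\}=\int_I\rho+\mathrm O(s).\tag{16}$$

Suppose that $I\subset I_0$, that $8s\le\int_I\rho\le16s$, and that $\tau_i\in I$. At one endpoint of $I$, the expected count differs from $\mathrm E[N(\tau_i)]$ by at least $4s$, and so from $i$ by at least $3s$. By Chebyshev's inequality, $Y_i$ lies beyond that endpoint with probability at most $1/9$. Thus $\mathrm P(Y_i\in I)\ge1/3$.

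A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$. Applied to $U_i$, this gives $\sigma_i\le3\int_Iq'$. By the Cauchy–Schwarz inequality and Lemma 2, $\sigma_i^2\lesssim s\int_Iq'^2/\bar\rho$. Longer intervals can be cut into pieces of this size. With (16), we conclude that
$$\sum_{\tau_i\in I}\sigma_i^2\lesssim\log L\int_I\frac{q'^2}{\bar\rho}\qquad\text{for intervals }I\subset I_0\text{ with }\int_I\rho\ge8s.\tag{17}$$

**(iii) The integral.** For $a=0$, we have $w(y_0)=1/L$, and so $\int_{I_0}q'^2/\bar\rho\lesssim L^{-1}\int_{I_0}w^{-3}\lesssim1$.

For $a\ge1$, substitute $\tan\omega=cy/w$, with $|\omega|<\pi/2$. Then
$$\frac{q'^2}{\bar\rho}\,\mathrm dy=\frac\pi a\,G^2\,\mathrm d\omega,\qquad\frac1{1-y^2}=1+\frac{b^2}{c^2}\sin^2\omega.\tag{18}$$
The range $|\omega|\le\sqrt c$ contributes $\mathrm O(\sqrt c)$ to $\int G^2\mathrm d\omega$. Outside it, (9) gives $G^2\lesssim1/\log(e/c)$. Hence $\int G^2\mathrm d\omega\lesssim1/\log(e/c)$. Step (i) and (17) with $I=I_0$ now prove the upper bounds. The same splitting and the last relation in (9) show that
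$$G^2\log(1/c)\to1\quad\text{in }L^1(\mathrm d\omega)\quad\text{as }c\to0.\tag{19}$$

**(iv) The asymptotic value.** Let $c\to0$ with $c=L^{-\mathrm o(1)}$, and put $I_1=\{y:w(y)\ge c^2\}$. On $I_1$ we have $\epsilon\to0$ and $\bar\rho=L^{1+\mathrm o(1)}$. Also $|(\log q')'|=|q|q'\lesssim1/(1-y^2)$. Therefore $\rho$, $\bar\rho$ and $q'$ vary only by factors $1+\mathrm o(1)$ within distance $L^{-1/2}$ of any point of $I_1$.

We pass from counts to single points as in Gustavsson (2005). Take any sequence of indices with $\tau_i\in I_1$, and put $s_L^2=(\log L)/(2\pi^2)$. Each $N(y)$ is a sum of independent Bernoulli variables (Hough et al. 2006). By Lemma 3, it is asymptotically normal with variance $s_L^2$ near $\tau_i$. Since $i$ is a median of $N(\tau_i)$, we get $\mathrm E[N(\tau_i)]=i+\mathrm o(s_L)$. Hence, for fixed $t$,
$$\mathrm P\Big(Y_i\le\tau_i+\frac{ts_L}{\bar\rho(\tau_i)}\Big)=\mathrm P\Big(N\Big(\tau_i+\frac{ts_L}{\bar\rho(\tau_i)}\Big)\ge i\Big)\to\Phi(t).$$
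Thus $\{U_i-q(\tau_i)\}\bar\rho(\tau_i)/\{s_Lq'(\tau_i)\}$ converges in distribution to $\mathrm N(0,1)$. These variables are log-concave, so their moments converge as well (Cule and Samworth 2010). Since the sequence was arbitrary,
$$\sigma_i^2\sim s_L^2\,q'(\tau_i)^2/\bar\rho(\tau_i)^2\quad\text{uniformly over }\tau_i\in I_1.$$

Cut $I_1$ into intervals with expected counts between $\log L$ and $2\log L$. Their lengths are $L^{-1+\mathrm o(1)}$, and (16) counts their medians up to a factor $1+\mathrm o(1)$. The complement of $I_1$ has $\omega$-measure $\mathrm O(c)$. By (18) and (19),
$$\sum_{\tau_i\in I_1}\sigma_i^2\sim s_L^2\int_{I_1}\frac{q'^2}{\bar\rho}\sim\frac{\log L}{2\pi^2}\cdot\frac{\pi^2}{a\log(1/c)}.$$
Each of the two intervals of $I_0\setminus I_1$ contains a range $c^2/2\le w<c^2$, so its expected count is $L^{1-\mathrm o(1)}$. Hence (17) applies to it, and (19) shows that its contribution is negligible. The contribution from step (i) is negligible too, because $\log(1/c)=\mathrm o(\log L)$. ∎

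### E.4 Summation over diagonals

Let $\eta=1/\log\log L$. The asymptotic formula of Lemma 4 holds uniformly for $L^{1-\eta}\le a\le\eta L$. These diagonals and their mirror images contribute
$$\{1+\mathrm o(1)\}\log L\sum_{L^{1-\eta}\le a\le\eta L}\frac1{a\log(L/a)}\sim\log L\log\log L .$$
By the upper bounds, the others contribute $\mathrm O(\log L\log(1/\eta))$. Hence $\mathrm{tr}\,\Sigma_0\sim\log L\log\log L$.

It remains to bound the error in (5). Fix $M\ge1$, and consider the entries with $|\mathrm{med}(U_j)|\le M$. Those on diagonals with $a>L/2$ have total variance $\mathrm O(\log L)$ by Lemma 4. On the other diagonals, step (i) gives the same total for the entries with $\tau_i\notin I_0$. For the rest, apply (17) to $I=I_0\cap q^{-1}([-M,M])$. Since $\int_{-b}^b\mathrm dy/w=\pi$, each diagonal contributes $\mathrm O_M(L^{-1}\log L)$. Therefore (5) yields
$$|\beta-\mathrm{tr}\,\Sigma_0|\lesssim\mathrm O_M(\log L)+M^{-2}\,\mathrm{tr}\,\Sigma_0 .$$
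Letting $L\to\infty$ and then $M\to\infty$, we obtain $\beta\sim\log L\log\log L\sim\frac12\log m\log\log m$. ∎
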